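# Remove the Price of Depth: An Optimal Generalization Analysis for Algorithm Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Selection models with algorithm features score a problem-algorithm pair by a neural network. Wu et al. bounded their inductive generalization error at the rate $n^{-1/4}$ in the training scale $n$, assuming homogeneous activations and bounded Frobenius norms. For $l$-layer networks under these assumptions, the best known bound with the optimal power of $n$ is of order $\sqrt{l/n}$. In this paper, we remove the depth altogether. We prove that the Rademacher complexity is at most $C\Gamma B/\sqrt n$, where $\Gamma$ is the product of the Frobenius norms, $B$ bounds the features, and $C$ is universal. The bound is optimal up to $C$. Once the output at the origin is fixed, it holds for all depths, widths, biases and element-wise 1-Lipschitz activations, even trainable ones. We derive transductive and inductive guarantees from it. Under distribution shift we obtain the rate $\sqrt{(1+\chi^2)/n}$, with a matching lower bound.

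## 1 Introduction

Different algorithms succeed on different instances of a computational problem, and algorithm selection tries to predict which one to run. The classical formulation [2] uses problem features alone. A second family of methods also describes the algorithms, either by *adaptive* features learned in an embedding layer or by *predefined* features extracted before training.

Wu et al. [1] began the generalization analysis of this second family. Their main inductive results [1, Theorems 3 and 4] give the rate $n^{-1/4}$. Under distribution shift their bound gains the factor $(1+\chi^2)^{3/4}$ [1, Corollary 4]. These results rest on the Rademacher complexity of networks with bounded Frobenius norms, which has its own literature. The table lists the known bounds when only Frobenius norms are constrained and all norm bounds equal one.

| Work | Activations | Order of the bound |
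|---|---|---|
| Wu et al. [1] | homogeneous | $\sqrt{l/n}+n^{-1/4}$ |
| Neyshabur et al. [3] | ReLU | $2^l/\sqrt n$ |
| Golowich et al. [4] | homogeneous | $\sqrt{l/n}$ |
| Vardi et al. [6] ($l=2$), Magen and Shamir [7] | Lipschitz | $\tilde O(1/\sqrt n)$ for fixed $l$ |
| Nakhleh and Nowak [8] | many standard ones | $\tilde O(\sqrt{l/n})$ |
| Shamir [9] | Lipschitz | $\tilde O((l/n)^{1/4})$ |
| **This paper** | **Lipschitz, possibly trainable** | $1/\sqrt n$ |

Earlier attempts to remove the depth each pay a price. Golowich et al. [4] obtain the depth-free but slower rate $\tilde O(n^{-1/4})$, given a lower bound on the product of spectral norms. Sellke [5] keeps the rate $n^{-1/2}$ for ReLU networks, but needs spectral constraints that are substantially tighter than the Frobenius constraints. Without them, his bound is again $\sqrt{l/n}$.

We show that neither price is necessary. Our conclusions are as follows.

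- The Rademacher complexity is $O(\Gamma B/\sqrt n)$, with no dependence on depth or width and no logarithm (Theorem 1). To our knowledge this is new even for ReLU networks, whose complexity we determine on every sample up to a universal factor (Corollary 1).
- Adaptive and predefined feature-based models both generalize at the depth-free rate $n^{-1/2}$ (Theorems 2 and 3). The gap between the two paradigms reported in [1] is therefore not intrinsic.
- Under distribution shift, the rate $(1+\chi^2)^{3/4}n^{-1/4}$ improves to $(1+\chi^2)^{1/2}n^{-1/2}$, and no learning rule does better (Theorems 4 and 5).

Our universal constant is extremely large. The result settles the order of the complexity, but [4] remains numerically better at practical depths. Bounds that exploit additional spectral constraints, such as [9], address a different regime and are not superseded there.

The proof uses several earlier ideas. The search for a layer of nearly rank one comes from [4]. Sellke [5] observed that peeling layers is cheap when fluctuations are small. Rescaled activations and their convex hulls appear in [6]–[8]. Boedihardjo [10] proved, in effect, the case of one neuron with a trainable activation, by separating a Euclidean metric from a metric on Lipschitz functions. Telescoping local Gaussian widths is the mechanism of Talagrand's majorizing measure theorem [11], [12]. Our main new step is to measure the local width at a deeper layer whenever the scale is refined, and to prove that the sum still telescopes.

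## 2 Models and Learning Paradigms

### 2.1 Model Definition and Notation

A network with $l$ layers of arbitrary widths computes
$$h_0(x)=x,\qquad h_k(x)=\phi_k\big(W^{(k)}h_{k-1}(x)\big),\qquad f(x)=h_l(x)\in\mathbb R .$$
The map $\phi_k$ applies a 1-Lipschitz function $\phi_{k,j}:\mathbb R\to\mathbb R$ to coordinate $j$. These functions are free parameters of the model, so biases and a linear output layer are included.

Let $\mathcal F$ be the class of all such $f$ with $\|W^{(k)}\|_F\le R_k$ and $|f(0)|\le\beta$. Inputs have Euclidean norm $\|x\|\le B$. We write
$$\Gamma=\prod_{k=1}^lR_k,\qquad \Lambda=\Gamma B+\beta .$$
The networks in [1, Theorems 3 and 4] form a subclass with $\beta=0$.

Model$_b$, based on predefined features, applies $f$ to the concatenated problem and algorithm features.

Model$_a$, based on adaptive features, applies $f$ to $(PF_i,W^{(0)}e_j)$. Here $PF_i$ is a problem feature vector, $e_j$ is the one-hot vector of algorithm $j$, and the learned embedding satisfies $\|W^{(0)}\|_{\rm op}\le R_0$. Multiplying $W^{(1)}$ on the right by $\operatorname{diag}(I,W^{(0)}/R_0)$ does not increase its Frobenius norm. Thus Model$_a$ belongs to $\mathcal F$ on the fixed inputs $(PF_i,R_0e_j)$, with $B^2=\max_i\|PF_i\|^2+R_0^2$.

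### 2.2 Transductive and Inductive Generalization

The loss $\ell(f(x),y)$ takes values in $[0,1]$ and is $L$-Lipschitz in its first argument. Its average on the training set $\mathcal S$, of size $n$, is $Error_{\mathcal S}(f)$.

In transductive learning, a fixed set of labelled pairs is split uniformly at random into $\mathcal S$ and $\mathcal T$, and $Error_{\mathcal T}(f)$ is the average loss on $\mathcal T$. In inductive learning, $\mathcal S$ is drawn from a distribution $P_{\mathcal S}$, and $Error_{\mathcal T}(f)$ is the expected loss under a distribution $P_{\mathcal T}$.

**Definition 1** (Transductive Rademacher complexity [13]). Let $p=|\mathcal S||\mathcal T|/(|\mathcal S|+|\mathcal T|)^2$. Let the $\sigma_i$ be independent and equal to $1,-1,0$ with probabilities $p,p,1-2p$. For $\mathcal V\subset\mathbb R^{|\mathcal S|+|\mathcal T|}$,
$$\mathfrak R^{\rm tr}(\mathcal V)=\Big(\frac1{|\mathcal S|}+\frac1{|\mathcal T|}\Big)\,\mathbb E\sup_{v\in\mathcal V}\langle\sigma,v\rangle .$$

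**Definition 2** (Inductive Rademacher complexity). For independent uniform signs $\sigma_i$,
$$\hat{\mathfrak R}_n(\mathcal F)=\frac1n\,\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_if(x_i).$$

## 3 Rademacher Complexity of the Network

We first show that extra layers cost little when the representations are nearly constant on a few groups of sample points (Lemma 3). We then show that Frobenius constraints force deep representations to have this form (Lemma 4). Together these facts allow each range of scales to be paid for by the decrease of a local width (Lemma 5).

The letter $C$ denotes universal constants that may change from line to line.

### 3.1 Normalization and Gaussian Tools

Let $\Psi$ be the set of 1-Lipschitz functions $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$. Put $c_k=BR_1\cdots R_k$ and $o_k=W^{(k)}h_{k-1}(0)$. The maps $x\mapsto(h_k(Bx)-h_k(0))/c_k$ form a network with matrices $W^{(k)}/R_k$ and activations
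$$s\mapsto\big(\phi_{k,j}(c_ks+o_{k,j})-\phi_{k,j}(o_{k,j})\big)/c_k,$$
which lie in $\Psi$. Hence $f(x)=f(0)+\Gamma B\tilde f(x/B)$ for a normalized network $\tilde f$.

Fix a sample with $\|x_i\|\le1$. Let $\Theta$ be the set of $l$-layer networks with $\|W^{(k)}\|_F\le1$ and activations in $\Psi$. Extend each network by scalar identity layers, so that $h_k^\theta=f_\theta$ for $k\ge l$. Every layer is 1-Lipschitz and fixes the origin.

We identify a function with its vector of values on the sample. For independent standard Gaussians $g_i$, set
$$\|u\|_n^2=\frac1n\sum_iu_i^2,\qquad Z(u)=\frac1{\sqrt n}\sum_ig_iu_i,\qquad G(T)=\mathbb E\sup_{u\in T}Z(u).$$
Distances and diameters in $\mathbb R^n$ refer to $\|\cdot\|_n$. Our aim is to bound the finite number
$$K=\max\{1,\ G(\{f_\theta:\theta\in\Theta\})\}$$
by a universal constant. For $U\subset\Theta$, let
$$\mathcal N_k(U)=\{\langle w,h_k^\theta\rangle:\theta\in U,\ \|w\|\le1\}\subset[-1,1]^n .$$
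Appending the row $w^\top$ and identity layers after layer $k$ shows that $\mathcal N_k(\Theta)$ increases with $k$. It equals $\{f_\theta:\theta\in\Theta\}$ for $k\ge l$. In particular $G(\mathcal N_k(\Theta))\le K$ for all $k$.

**Lemma 1** (Standard facts [14]–[16]).

(a) (Sudakov–Fernique) If Gaussian vectors $X,Y$ have equal means and $\mathbb E(X_s-X_{s'})^2\le\mathbb E(Y_s-Y_{s'})^2$ for all $s,s'$, then $\mathbb E\max X_s\le\mathbb E\max Y_s$. In particular, orthogonal projections do not increase $G$.

(b) (Sudakov) A bounded set $T$ splits into at most $\exp(CG(T)^2/\varepsilon^2)$ sets of diameter at most $\varepsilon$.

(c) (Concentration) Let each of $Y_1,\dots,Y_N$ be a supremum of variables $Z(u)+c$, with $\|u\|_n\le r$ and $c$ bounded. Then both $\mathbb E\max_j(Y_j-\mathbb EY_j)$ and $\mathbb E\max_j(\mathbb EY_j-Y_j)$ are at most $r\sqrt{2\log N}$.

(d) For $\varepsilon\le1$, the set $\Psi$ splits into at most $e^{C/\varepsilon}$ sets of diameter at most $\varepsilon$ in the uniform norm on $[-2,2]$.

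The next comparison has leading constant one, so it can be iterated.

**Lemma 2.** Let $(u_s,b_s,c_s)$ be a bounded family in $\mathbb R^n\times\mathbb R^n\times\mathbb R$ with $\operatorname{diam}\{u_s\}\le r$. Put $\varepsilon_q=2^{-q}r$. Suppose that for each $q\ge1$ the indices split into at most $e^{H_q}$ classes, within each of which
$$\|u_s-u_{s'}\|_n\le\|b_s-b_{s'}\|_n+\varepsilon_q .$$
Then for $0<\kappa\le1$,
$$\mathbb E\sup_s\big(Z(u_s)+c_s\big)\le\mathbb E\sup_s\big(Z(b_s)+c_s\big)+\kappa G(\{b_s\})+\frac3{\sqrt\kappa}\sum_{q\ge1}\varepsilon_q\sqrt{H_q}.$$

*Proof.* It suffices to treat finite families. Give each class at each level an independent standard Gaussian, independent of $Z$. Let $\xi_{q,s}$ be the variable of the level-$q$ class of $s$, and put $Y_s=\sum_{q\ge1}\varepsilon_{q-1}\xi_{q,s}$. Then $\mathbb E\max Y_s\le3\sum_q\varepsilon_q\sqrt{H_q}$.

If $q$ is the first level that separates $s$ from $s'$, then
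$$\|u_s-u_{s'}\|_n\le\|b_s-b_{s'}\|_n+\varepsilon_{q-1},\qquad \mathbb E(Y_s-Y_{s'})^2\ge2\varepsilon_{q-1}^2 .$$
If no level separates them, then $\|u_s-u_{s'}\|_n\le\|b_s-b_{s'}\|_n$. Since $(x+y)^2\le(1+\kappa)^2x^2+2y^2/\kappa$, Lemma 1(a) compares $Z(u_s)+c_s$ with $(1+\kappa)Z(b_s)+\kappa^{-1/2}Y_s+c_s$. Splitting the maximum of the latter gives the claim. ∎

### 3.2 The Cost of Additional Layers

For $T\subset\mathbb R^n$, define
$$\mathsf H(T)=\operatorname{conv}\{\psi(u):\psi\in\Psi,\ u\in T\},$$
where $\psi$ acts coordinatewise. This operation is monotone, and $T\subset\mathsf H(T)$.

Consider a layer whose matrix has rows $W_j$, and ignore the zero rows. For any $\lambda_j>0$ with $\sum_j\lambda_j^2\le1$,
$$\langle w,\phi(Wh)\rangle=\sum_j|w_j|\lambda_j\,\psi_j\big(\langle W_j/\lambda_j,h\rangle\big),\qquad\psi_j(s)=\operatorname{sign}(w_j)\frac{\phi_j(\lambda_js)}{\lambda_j}.\tag{1}$$
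Here $\psi_j\in\Psi$, and $\sum_j|w_j|\lambda_j\le1$ when $\|w\|\le1$. As $0\in\Psi$, the choice $\lambda_j=\|W_j\|$ gives
$$\mathcal N_{k+1}(U)\subset\mathsf H(\mathcal N_k(U)).\tag{2}$$

For a partition $\Pi$ of $\{1,\dots,n\}$, let $Q_\Pi$ be the orthogonal projection that subtracts the mean on each block. Then
$$\|Q_\Pi u\|_n^2=\frac1n\sum_{E\in\Pi}\frac1{2|E|}\sum_{i,i'\in E}(u_i-u_{i'})^2.\tag{3}$$

**Lemma 3.** Let $Q=Q_\Pi$ with $|\Pi|\le M$, or let $Q=I$ and $M=0$. Suppose that $T\subset[-2,2]^n$ and $\|Qu\|_n\le r\le1$ on $T$. For every integer $d\ge1$ and $0<\kappa\le1$,
$$G(Q\mathsf H^d(T))\le(1+2\kappa)G(QT)+\frac{Cd^{3/2}}{\sqrt\kappa}\Big(\sqrt r+r\sqrt{M\log(e/r)}\Big).$$

*Proof.* We have $\|Q\psi(u)\|_n\le\|Qu\|_n$, by (3) or by $\psi(0)=0$. So $\mathsf H(T)$ satisfies the same hypotheses as $T$. Moreover,
$$\|Q\psi(u)-Q\psi'(u')\|_n\le\|Qu-Qu'\|_n+\|(I-Q)(u-u')\|_n+\sup_{[-2,2]}|\psi-\psi'| .$$

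Apply Lemma 2 with indices $(\psi,u)$, comparing $Q\psi(u)$ with $Qu$. Use the diameter bound $2r$, zero offsets and the parameter $\kappa/d$. At level $q$, classify $\psi$ and the block means of $u$ to accuracy $\varepsilon_q/2$. This gives $H_q\le C/\varepsilon_q+M\log(C/\varepsilon_q)$. Convex hulls do not change $G$, so
$$G(Q\mathsf H(T))\le(1+\kappa/d)G(QT)+C\sqrt{d/\kappa}\,\Big(\sqrt r+r\sqrt{M\log(e/r)}\Big).$$
Iterate $d$ times and use $e^\kappa\le1+2\kappa$. ∎

Since $G(\mathcal N_0(\Theta))=n^{-1/2}\mathbb E\|\sum_ig_ix_i\|\le1$, the case $Q=I$ and (2) give a preliminary bound:
$$G(\mathcal N_k(\Theta))\le\min\{K,\ Ck^{3/2}\}\qquad(k\ge1).\tag{4}$$

### 3.3 A Short Code for Deep Representations

Fix $J=1000$. Let $t\le(J+3)^{-15}$ with $1/t$ an integer, and put $\rho=t^J$ and $k=Jt^{-3}$. Cut the first $k$ layers into $J$ consecutive windows of length $t^{-3}$.

Call a layer *thin* if $\|W\|_{\rm op}^2\ge1-t^2$. For such a layer the singular value decomposition gives
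$$W=\|W\|_{\rm op}\,zv^\top+W',\qquad\|z\|=\|v\|=1,\qquad\|W'\|_F\le t.\tag{5}$$
A window with no thin layer has Lipschitz constant at most
$$(1-t^2)^{t^{-3}/2}\le e^{-1/(2t)}\le\rho.\tag{6}$$

If window $j$ has a thin layer, let $p$ be the first one and put $a_j^\theta=\langle v,h_{p-1}^\theta\rangle$, with $v$ from (5). Otherwise put $a_j^\theta=0$. In both cases $a_j^\theta\in\mathcal N_k(\Theta)$. Define the *code* and its *rounded graph* by
$$\Phi_\theta(i)=\big(t^{J-j}a_j^\theta(x_i)\big)_{j=1}^J,\qquad\mathrm{Gr}_\theta(\varepsilon)=\Big\{\big\lfloor(\Phi_\theta(i),f_\theta(x_i))/\varepsilon\big\rfloor:i\le n\Big\}\subset\mathbb Z^{J+1}.$$
The graph is a set and does not record the indices $i$.

**Lemma 4.** Let $\rho\le\varepsilon\le1$.

(a) $|f_\theta(x_i)-f_\theta(x_{i'})|\le\|h_k^\theta(x_i)-h_k^\theta(x_{i'})\|\le\|\Phi_\theta(i)-\Phi_\theta(i')\|_1+2\rho$.

(b) For each $\theta$, the map $i\mapsto\lfloor\Phi_\theta(i)/\varepsilon\rfloor$ takes at most $(J+3)^J/\varepsilon$ values.

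(c) As $\theta$ varies, there are at most $\exp(C\varepsilon^{-1}\log(e/\varepsilon))$ graphs $\mathrm{Gr}_\theta(\varepsilon)$. If $\theta$ and $\theta'$ have the same graph, then
$$\|f_\theta-f_{\theta'}\|_n\le\sum_{j=1}^Jt^{J-j}\|a_j^\theta-a_j^{\theta'}\|_n+(J+3)\varepsilon .$$

*Proof.* (a) Let $\Delta_j$ be the distance between the representations of $x_i$ and $x_{i'}$ after $j$ windows. By (5) and (6),
$$|a_j(x_i)-a_j(x_{i'})|\le\Delta_{j-1}\le2,\qquad\Delta_j\le|a_j(x_i)-a_j(x_{i'})|+t\Delta_{j-1}.\tag{7}$$
Iterate the last inequality. The layers after layer $k$ are 1-Lipschitz.

(b) Put $s_j=\varepsilon t^{j-J}\ge t^j$. Coordinate $j$ of the rounded code is $\lfloor a_j/s_j\rfloor$. If two sample points agree in the first $j-1$ rounded coordinates, then (7) gives
$$\Delta_{j-1}\le(j-1)s_{j-1}+2t^{j-1}\le(J+1)s_{j-1}.$$
Given those coordinates, the number of possible values of coordinate $j$ is therefore at most
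$$2+\frac{\min\{(J+1)s_{j-1},2\}}{s_j}\le(J+3)\frac{\min\{s_{j-1},1\}}{\min\{s_j,1\}}.$$
The product over $j$ telescopes to $(J+3)^J/\varepsilon$.

(c) By (a), points with the same rounded code have outputs within $(J+2)\varepsilon$ of each other. So by (b), a graph consists of at most $C/\varepsilon$ points. They lie in a fixed box of at most $(4/\varepsilon)^{J+1}$ lattice points, which gives the count.

Suppose two graphs agree. For each $i$ there is an $i'$ such that $(\Phi_{\theta'}(i),f_{\theta'}(x_i))$ and $(\Phi_\theta(i'),f_\theta(x_{i'}))$ have the same rounding. By (a),
$$|f_\theta(x_i)-f_{\theta'}(x_i)|\le\|\Phi_\theta(i)-\Phi_\theta(i')\|_1+3\varepsilon\le\|\Phi_\theta(i)-\Phi_{\theta'}(i)\|_1+(J+3)\varepsilon .$$
Take the norm $\|\cdot\|_n$ over $i$. ∎

Part (b) says that a deep representation has the covering numbers of a curve. This makes the last term in Lemma 3 small.

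### 3.4 Local Widths

Let $t_0\le(J+3)^{-15}$, with $1/t_0$ an integer, be chosen later. **No constant $C$ below depends on $t_0$.** Set
$$t_m=t_0^{3^m},\qquad\rho_m=t_m^J,\qquad k_m=Jt_m^{-3}.$$
"Level $m$" refers to the construction of Section 3.3 with $t=t_m$.

Starting from $\mathcal C_{-1}=\{\Theta\}$, refine $\mathcal C_{m-1}$ to a partition $\mathcal C_m$ of $\Theta$. We require that any two networks in one cell have, at level $m$:

- $\|a_j^\theta-a_j^{\theta'}\|_n\le\rho_m$ for every $j$;
- the same graph $\mathrm{Gr}(\rho_m)$;
- the same position of the first thin layer in the last window, or no thin layer there.

Lemma 1(b), (4) and Lemma 4(c) bound the cost of each refinement. These bounds grow at least geometrically with $m$, so we can arrange
$$\log|\mathcal C_m|\le C\min\{K^2,k_m^3\}\rho_m^{-2},\qquad\operatorname{diam}\{f_\theta:\theta\in U\}\le3J\rho_m\quad(U\in\mathcal C_m).\tag{8}$$

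Each cell $U\in\mathcal C_m$ also receives a partition $\Pi_U$ of the sample indices. Choose $\theta_U\in U$. Refine the partition of the parent cell (the trivial partition if $m=0$) by the values of the level-$m$ rounded code $\lfloor\Phi_{\theta_U}(i)/\rho_m\rfloor$. Since $(J+3)^J\le\rho_0^{-1/15}$, Lemma 4(b) gives
$$|\Pi_U|\le\prod_{j=0}^m\rho_j^{-16/15}\le\rho_m^{-8/5}.\tag{9}$$

Write $Q_U=Q_{\Pi_U}$. We claim that
$$\|Q_Uu\|_n\le3J\rho_m\qquad\text{for all }u\in\mathcal N_k(U),\ k\ge k_m.\tag{10}$$
Indeed, let $u$ come from $\theta\in U$, and put $e_i=\|\Phi_\theta(i)-\Phi_{\theta_U}(i)\|_1$. Then $\|e\|_n\le J\rho_m$. For $i,i'$ in one block, Lemma 4(a) gives $|u_i-u_{i'}|\le e_i+e_{i'}+(J+2)\rho_m$. By (3),
$$\|Q_Uu\|_n^2\le3\|e\|_n^2+\tfrac32(J+2)^2\rho_m^2\le9J^2\rho_m^2 .$$

The *local width* of $U\in\mathcal C_m$ is
$$V_m(U)=G\big(Q_U\mathcal N_{k_m}(U)\big)\in[0,K].$$
We write $V_m(\theta)$ for the local width of the level-$m$ cell containing $\theta$.

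**Lemma 5.** For every $U\in\mathcal C_m$ and every finite nonempty $\Theta'\subset U$,
$$\mathbb E\max_{\theta\in\Theta'}\big(Z(f_\theta)+V_{m+3}(\theta)\big)\le V_m(U)+CKt_m+Ct_m^{-1/2}\rho_{m+3}\sqrt{\log|\Theta'|}.$$

*Proof.* Abbreviate
$$t=t_m,\quad\rho=\rho_m,\quad\tau=t_{m+3}=t^{27},\quad\rho'=\rho_{m+3},\quad d=k_{m+3}=Jt^{-81},\quad Q=Q_U.$$
In this proof, windows, graphs and the functions $a_j^\theta$ are those of level $m+3$. Put $b_\theta=Qa_J^\theta$.

Apply Lemma 3 with $r=6J\rho$, $M=\rho^{-8/5}$ and $\kappa=t$. Its last term is at most $Ct^{-122}\rho^{1/6}\le Ct$, because $\rho=t^{1000}$. Hence
$$G(Q\mathsf H^d(T))\le(1+2t)G(QT)+Ct\tag{11}$$
whenever $T\subset[-2,2]^n$ and $\|Qu\|_n\le6J\rho$ on $T$. By (10), the set $T_U=Q\mathsf H^d(\mathcal N_{k_m}(U))$ satisfies
$$G(T_U)\le V_m(U)+CKt.\tag{12}$$
By (2), $T_U$ contains $Q\mathcal N_k(U)$ for $k_m\le k\le d$. The last window begins after layer $(J-1)\tau^{-3}\ge k_m$, so $b_\theta\in T_U$ for all $\theta\in U$.

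*Step 1: the width of a small cell is realized near $b_\theta$.* We show that each cell $U'\in\mathcal C_{m+3}$ inside $U$ has a set $X(U')\subset T_U$ such that
$$\|u-b_\theta\|_n\le\rho'\quad(u\in X(U'),\ \theta\in U'),\qquad V_{m+3}(U')\le G(X(U'))+CKt.\tag{13}$$
Since $\Pi_{U'}$ refines $\Pi_U$, we have $Q_{U'}=Q_{U'}Q$. Thus $V_{m+3}(U')\le G(Q\mathcal N_d(U'))$.

Suppose the networks in $U'$ have no thin layer in the last window. Then $b_\theta=0$, and $\|h_d^\theta(x_i)\|\le\rho'$ by (6). So $X(U')=Q\mathcal N_d(U')$ satisfies (13).

Otherwise, let $p$ be their common first thin layer in that window, and take $X(U')=\{b_\theta:\theta\in U'\}$. The first part of (13) holds by the definition of the cells. For the second part, decompose $W^{(p)}$ as in (5), so that $\|W'\|_F\le\tau$, and set
$$\lambda_j=\frac{|z_j|+\|W_j'\|/\sqrt\tau}{1+\sqrt\tau}.$$
The triangle inequality gives $\sum_j\lambda_j^2\le1$. Each nonzero row satisfies
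$$W_j/\lambda_j=(1+\sqrt\tau)(\alpha_jv+\sqrt\tau\,v_j)$$
for some $|\alpha_j|\le1$ and $\|v_j\|\le1$. This vector lies within $3\sqrt\tau$ of $\alpha_jv$. By (1), $\mathcal N_p(U')\subset\mathsf H(T')$, where
$$T'=\{\alpha a_J^\theta+3\sqrt\tau\,u:\ |\alpha|\le1,\ \theta\in U',\ u\in\mathcal N_{p-1}(U')\}.$$
By (2), $\mathcal N_d(U')\subset\mathsf H^d(T')$. By (10), the set $T'$ meets the hypotheses of (11), and $\|b_\theta\|_n\le3J\rho$. Lemma 1(c) with $N=2$ now gives
$$G(QT')\le\mathbb E\sup_{\theta\in U'}|Z(b_\theta)|+3\sqrt\tau K\le G(X(U'))+C\rho+3\sqrt\tau K .$$
Since $G(X(U'))\le K$, inequality (11) proves (13).

*Step 2: the bound for $b_\theta$.* For $\theta\in\Theta'$, let $X_\theta=X(U')$, where $U'$ is the level-$(m+3)$ cell of $\theta$. The variable $Y_\theta=\sup_{u\in X_\theta}Z(u-b_\theta)$ has mean $G(X_\theta)$, and
$$Z(b_\theta)+G(X_\theta)=\sup_{u\in X_\theta}Z(u)+(\mathbb EY_\theta-Y_\theta).$$
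All the sets $X_\theta$ lie in $T_U$. By (12), (13) and Lemma 1(c),
$$\mathbb E\max_{\theta\in\Theta'}\big(Z(b_\theta)+V_{m+3}(\theta)\big)\le V_m(U)+CKt+\rho'\sqrt{2\log|\Theta'|}.\tag{14}$$

*Step 3: from $b_\theta$ to $f_\theta$.* Apply Lemma 2 on $\Theta'$ with $u_\theta=f_\theta$, $c_\theta=V_{m+3}(\theta)$, $r=3J\rho$ and $\kappa=t$. At level $q$, put $\varepsilon=2^{-q}\rho$, so that $\varepsilon_q=3J\varepsilon$.

If $\varepsilon\ge\rho'$, classify the networks by three pieces of data:

- the graph $\mathrm{Gr}_\theta(\varepsilon)$;
- the means of $a_J^\theta$ on the blocks of $\Pi_U$, to accuracy $\varepsilon$;
- each $a_j^\theta$ with $j<J$, to accuracy $\varepsilon/\tau$ in $\|\cdot\|_n$.

Within a class, Lemma 4(c) gives
$$\|f_\theta-f_{\theta'}\|_n\le\|b_\theta-b_{\theta'}\|_n+(2J+3)\varepsilon\le\|b_\theta-b_{\theta'}\|_n+\varepsilon_q .$$
By Lemma 4(c), (9) and Lemma 1(b),
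$$H_q\le C(\varepsilon^{-1}+\rho^{-8/5})\log(e/\varepsilon)+C\tau^2K^2\varepsilon^{-2}.$$
There are at most $C\log(1/t)$ such levels. If $\varepsilon<\rho'$, use singleton classes, so that $H_q=\log|\Theta'|$. Altogether,
$$\sum_q\varepsilon_q\sqrt{H_q}\le C\Big(\rho^{1/6}+\tau K\log(1/t)+\rho'\sqrt{\log|\Theta'|}\Big).$$
After multiplication by $t^{-1/2}$, the first two terms are at most $CKt$. Also $\kappa G(\{b_\theta\})\le Kt$. Lemma 2 and (14) complete the proof. ∎

### 3.5 The Depth-free Bound

**Theorem 1.** There is a universal constant $C_*$ such that, for every depth $l$, all inputs with $\|x_i\|\le B$ and all weights $\omega\in\mathbb R^n$,
$$\mathbb E\sup_{f\in\mathcal F}\sum_{i=1}^n\sigma_i\omega_if(x_i)\le C_*\Lambda\|\omega\|,$$
where the $\sigma_i$ are independent uniform signs. In particular,
$$\hat{\mathfrak R}_n(\mathcal F)\le\frac{C_*\big(B\prod_{k=1}^lR_k+\beta\big)}{\sqrt n}.$$

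*Proof.* We first bound $K$. For $j\ge1$, classify $\theta\in\Theta$ by its cell in $\mathcal C_j$ and by the two integers
$$\lfloor V_{j+1}(\theta)/(Kt_j)\rfloor,\qquad\lfloor V_{j+2}(\theta)/(Kt_j)\rfloor .$$
Choose one representative in each class, and let $\pi_j\theta$ be the representative of $\theta$. Each integer takes at most $1+1/t_j$ values, so (8) gives
$$\log|\pi_j\Theta|\le C\min\{K^2,k_j^3\}\rho_j^{-2}.\tag{15}$$

For $m\ge0$, define
$$\Xi_m(\theta)=Z(f_{\pi_{m+2}\theta}-f_{\pi_{m+1}\theta})+2V_{m+3}(\theta)-2V_m(\theta).$$
Fix $U\in\mathcal C_m$. For $\theta\in U$, both $\pi_{m+1}\theta$ and $\pi_{m+2}\theta$ lie in $U$. Their values of $V_{m+3}$ differ from $V_{m+3}(\theta)$ by at most $Kt_m$.

Apply Lemma 5 to $\pi_{m+2}U$. Apply it also to $\pi_{m+1}U$, with $-Z$ in place of $Z$. By (15), its last term is in both cases at most $CKt_m^{-1/2}\rho_{m+3}/\rho_{m+2}\le CKt_m$. Adding the two inequalities gives
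$$\mathbb E\sup_{\theta\in U}\Xi_m(\theta)\le CKt_m .$$

The two representatives lie in the same cell of $\mathcal C_{m+1}$, so $\|f_{\pi_{m+2}\theta}-f_{\pi_{m+1}\theta}\|_n\le3J\rho_{m+1}$. By Lemma 1(c) and (8), maximizing over $U\in\mathcal C_m$ costs at most $CK\rho_{m+1}/\rho_m\le CKt_m$. Therefore
$$\mathbb E\sup_{\theta\in\Theta}\Xi_m(\theta)\le CKt_m.\tag{16}$$

The local widths are nonnegative and telescope. For every $M\ge0$,
$$Z(f_{\pi_{M+2}\theta})\le Z(f_{\pi_1\theta})+2\big(V_0(\theta)+V_1(\theta)+V_2(\theta)\big)+\sum_{m=0}^M\Xi_m(\theta).$$
By (15), the first term has expected supremum at most $Ck_1^{3/2}/\rho_1$. By (4), the second term is at most $Ck_2^{3/2}$. By (8), $f_{\pi_{M+2}\theta}\to f_\theta$ uniformly in $\theta$ as $M\to\infty$. Using (16) and $\sum_mt_m\le2t_0$, we obtain
$$K\le C_1k_2^{3/2}/\rho_1+C_1t_0K,$$
with $C_1$ universal and independent of $t_0$. Now fix an admissible $t_0\le1/(2C_1)$. Since $K$ is finite,
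$$K\le K_*:=2C_1k_2^{3/2}/\rho_1 .$$
This number does not depend on the depth, the sample or its size.

Next let $\omega\ne0$ and $s=\|\omega\|/\sqrt n$. Repeat $x_i$ exactly $n_i=\lceil\omega_i^2/s^2\rceil$ times. The new sample has at most $2n$ points, and $|\omega_i|\le s\sqrt{n_i}$. A sum of $n_i$ independent standard Gaussians has the law of $\sqrt{n_i}\,g_i$. By Lemma 1(a) and the bound for the new sample,
$$\mathbb E\sup_\theta\sum_ig_i\omega_if_\theta(x_i)\le s\,\mathbb E\sup_\theta\sum_ig_i\sqrt{n_i}\,f_\theta(x_i)\le\sqrt2K_*\|\omega\|.$$
By Jensen's inequality, replacing the Gaussians by signs costs at most a factor $\sqrt{\pi/2}$. Undoing the normalization multiplies the bound by $\Gamma B$, and the constant $f(0)$ adds at most $\beta\|\omega\|$. ∎

For the networks considered in [1] and [4], the weights give a sharp bound on each individual sample.

**Corollary 1.** Let $\mathcal F'\subset\mathcal F$ consist of networks with positive-homogeneous activations. Then
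$$\hat{\mathfrak R}_n(\mathcal F')\le C_*\frac\Gamma n\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$
If $l\ge2$ and $\mathcal F'$ contains the bias-free ReLU networks of width one, the reverse inequality holds with $1/(2\sqrt2)$ in place of $C_*$.

*Proof.* For $x_i\ne0$ we have $f(x_i)=\|x_i\|f(x_i/\|x_i\|)$. Apply Theorem 1 with $\omega_i=\|x_i\|$, $B=1$ and $\beta=0$.

Width-one networks compute $\langle w,x\rangle_+$ for every $\|w\|\le\Gamma$. Since $\langle w,x\rangle=\langle w,x\rangle_+-\langle-w,x\rangle_+$,
$$2n\,\hat{\mathfrak R}_n(\mathcal F')\ge\Gamma\,\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|\ge\frac\Gamma{\sqrt2}\Big(\sum_i\|x_i\|^2\Big)^{1/2}.$$
The last step is the Khinchin–Kahane inequality [17]. ∎

Thus, on every sample, ReLU networks of any depth have the complexity of linear predictors of norm $\Gamma$, up to a universal factor.

To pass to losses we use the contraction principle [15], [18]. It states that $\mathbb E\sup_f\sum_i\sigma_i\varphi_i(f(x_i))\le\mathbb E\sup_f\sum_i\sigma_iL_if(x_i)$ whenever each $\varphi_i$ is $L_i$-Lipschitz. With Theorem 1 it gives
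$$\mathbb E\sup_{f\in\mathcal F}\sum_i\sigma_i\omega_i\,\ell(f(x_i),y_i)\le C_*L\Lambda\|\omega\|.\tag{17}$$

## 4 Generalization Error with Adaptive Features

Let $\eta=|\mathcal T|/|\mathcal S|$ be the partition ratio, and put $q=1/|\mathcal S|+1/|\mathcal T|=(1+\eta)/(\eta|\mathcal S|)$.

**Lemma 6** ([13, Theorem 1], with constants rounded up). Let $\mathcal V\subset[0,1]^{|\mathcal S|+|\mathcal T|}$. With probability at least $1-\delta$ over the split, the test average of every $v\in\mathcal V$ exceeds its training average by at most
$$\mathfrak R^{\rm tr}(\mathcal V)+5.05\,q\sqrt{\min\{|\mathcal S|,|\mathcal T|\}}+\sqrt{2q\log(1/\delta)}.$$

**Theorem 2.** With probability at least $1-\delta$, every Model$_a$ satisfies
$$Error_{\mathcal T}(f)\le Error_{\mathcal S}(f)+C\Big(L\Lambda+\sqrt{\log(e/\delta)}\Big)\sqrt{\frac{1+\eta}{\eta|\mathcal S|}}.$$

*Proof.* Let $\mathcal V$ be the set of loss vectors. In Definition 1, condition on the values $|\sigma_i|$ and apply (17) with $\omega_i=|\sigma_i|$. Since $\mathbb E\|\omega\|^2=2/q$, we get $\mathfrak R^{\rm tr}(\mathcal V)\le C_*L\Lambda\sqrt{2q}$. Now use Lemma 6 and $q\min\{|\mathcal S|,|\mathcal T|\}\le2$. ∎

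The embedding enters only through its spectral norm, and the depth only through $\Gamma$.

Theorem 1 of [1] states a transductive complexity of order $q$, rather than $\sqrt q$. That order cannot hold in general. Take one algorithm with zero embedding, orthonormal problem features, linear predictors of norm at most one, and the loss $(1-f)/2$. All constants in that statement are then of order one, while the complexity is $\frac q2\mathbb E\|\sigma\|\asymp\sqrt q$.

## 5 Generalization Error with Predefined Features

We begin with independent training pairs, the sampling assumption on which the proof of [1, Theorem 4] relies.

**Theorem 3.** Let $\mathcal S$ consist of $n$ independent draws from $P_{\mathcal T}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$Error_{\mathcal T}(f)\le Error_{\mathcal S}(f)+\frac{2C_*L\Lambda}{\sqrt n}+\sqrt{\frac{\log(1/\delta)}{2n}}.$$
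For labels $y\in\{\pm1\}$, with probability at least $1-\delta$, all $f\in\mathcal F$ and all margins $0<\gamma\le\Lambda$ satisfy
$$P_{\mathcal T}(yf(x)\le0)\le\frac{|\{i:y_if(x_i)<\gamma\}|}n+\frac{4C_*\Lambda}{\gamma\sqrt n}+\sqrt{\frac{\log\big(2\log_2^2(2\Lambda/\gamma)/\delta\big)}{2n}}.$$

*Proof.* Symmetrization and (17) give
$$\mathbb E\sup_f\big(Error_{\mathcal T}(f)-Error_{\mathcal S}(f)\big)\le2C_*L\Lambda/\sqrt n.\tag{18}$$
Changing one pair changes the supremum by at most $1/n$, so McDiarmid's inequality proves the first claim.

For $j\ge1$, apply that claim to the ramp loss $\min\{1,(1-yf/\gamma_j)_+\}$, with $\gamma_j=2^{-j}\Lambda$ and failure probability $\delta/(2j^2)$. Take a union bound. Given $\gamma$, choose $j$ with $\gamma/2\le\gamma_j<\gamma$. ∎

We turn to distribution shift. Assume $P_{\mathcal T}\ll P_{\mathcal S}$, and write
$$\omega=\frac{dP_{\mathcal T}}{dP_{\mathcal S}},\qquad D=\mathbb E_{P_{\mathcal S}}\omega^2=1+\chi^2(P_{\mathcal T}\|P_{\mathcal S})<\infty .$$
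The unweighted training error converges to the risk under $P_{\mathcal S}$, so it must be reweighted. Importance weights are also introduced in the proof of [1, Corollary 4], and their second moment governs the bounds in [19]. We truncate them, as in [20].

**Lemma 7** (A consequence of Bousquet's inequality [21]). Consider a separable class of functions with values in $[0,\Omega]$ and variances at most $D$. Let $Y$ be the supremum over the class of the expectation minus the average on $n$ independent draws. With probability at least $1-e^{-\zeta}$,
$$Y\le2\,\mathbb EY+\sqrt{2D\zeta/n}+4\Omega\zeta/(3n).$$

**Theorem 4.** Let $\mathcal S$ consist of $n$ independent draws from $P_{\mathcal S}$. Put $\zeta=\log(e/\delta)$, $\Omega=\sqrt{nD/\zeta}$ and $\bar\omega=\min\{\omega,\Omega\}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$Error_{\mathcal T}(f)\le\frac1n\sum_{i=1}^n\bar\omega(x_i,y_i)\,\ell(f(x_i),y_i)+\big(4C_*L\Lambda+3\sqrt\zeta\big)\sqrt{\frac{1+\chi^2(P_{\mathcal T}\|P_{\mathcal S})}n}.$$

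*Proof.* Since $(\omega-\Omega)_+\le\omega^2/(4\Omega)$,
$$Error_{\mathcal T}(f)\le\mathbb E_{P_{\mathcal S}}\big[\bar\omega\,\ell(f(x),y)\big]+D/(4\Omega).$$
Apply Lemma 7 to the functions $\bar\omega\,\ell(f(x),y)$. Symmetrization, (17) and Jensen's inequality give $\mathbb EY\le2C_*L\Lambda\sqrt{D/n}$. The remaining terms sum to $(\frac14+\sqrt2+\frac43)\sqrt{D\zeta/n}\le3\sqrt{D\zeta/n}$. ∎

A standard application of Assouad's method shows that this rate is optimal.

**Theorem 5.** Let $0<\gamma\le\Gamma B$, $N=\lfloor(\Gamma B/\gamma)^2\rfloor$, $D\ge1$ and $n\ge DN/2$. Let the input dimension be at least $N$. For every learning rule $\hat f$, even one that knows $\omega$, there are distributions with $1+\chi^2(P_{\mathcal T}\|P_{\mathcal S})=D$ such that
$$\mathbb E\,P_{\mathcal T}(y\hat f(x)\le0)\ge\inf_{f\in\mathcal F}P_{\mathcal T}(yf(x)<\gamma)+\frac{\Gamma B}{16\gamma}\sqrt{\frac Dn}.$$

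*Proof.* Put $\alpha=\sqrt{DN/(8n)}\le1/2$, and draw $s$ uniformly from $\{\pm1\}^N$. Under $P_{\mathcal T}$, let $x$ be uniform on $\{Be_1,\dots,Be_N\}$, and let the label at $Be_j$ equal $s_j$ with probability $(1+\alpha)/2$. Let $P_{\mathcal S}$ draw from $P_{\mathcal T}$ with probability $1/D$, and otherwise return $(x,y)=(0,1)$. Then $\omega$ does not depend on $s$, and its second moment is $D$.

The linear function $(\gamma/B)\langle s,x\rangle$ belongs to $\mathcal F$ and has margin error $(1-\alpha)/2$. Any predictor has error at least
$$\frac{1-\alpha}2+\frac\alpha N\sum_j\mathbf 1\{s_j\hat f(Be_j)\le0\}.$$
For two values of $s$ that differ only in coordinate $j$, the laws of the sample have Kullback–Leibler divergence
$$\frac n{DN}\,\alpha\log\frac{1+\alpha}{1-\alpha}\le\frac{4n\alpha^2}{DN}=\frac12 .$$
By Pinsker's inequality their total variation distance is at most $1/2$. So each indicator has mean at least $1/4$ over $s$ and the sample. Some $s$ therefore gives an excess of at least $\alpha/4$. Finally, use $N\ge(\Gamma B/\gamma)^2/2$. ∎

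For $\beta=0$, minimizing the weighted ramp loss attains this order. To see this, take $\zeta=1$ and take expectations in the proof of Theorem 4, noting that truncation can only lower the expected loss of a fixed comparator.

In practice one often runs every algorithm in a set $\mathcal S_{\mathcal A}$ on every problem in a set $\mathcal S_{\mathcal P}$. The resulting pairs are dependent, so we treat this design separately.

**Corollary 2.** Let $\mathcal S_{\mathcal P}$ and $\mathcal S_{\mathcal A}$ be independent i.i.d. samples, and let features and labels be functions of the pair. Train on all pairs, and test on a fresh problem and a fresh algorithm. Put $\nu=\min\{|\mathcal S_{\mathcal P}|,|\mathcal S_{\mathcal A}|\}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$Error_{\mathcal T}(f)\le Error_{\mathcal S}(f)+\frac{2C_*L\Lambda+\sqrt{\log(1/\delta)}}{\sqrt\nu}.$$

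*Proof.* We use Hoeffding's averaging device [22]. The training error is the mean, over all matchings of $\nu$ problems to $\nu$ algorithms, of the average loss on the matching. Each matching consists of $\nu$ independent pairs. By convexity of the supremum, (18) holds with $\nu$ in place of $n$.

Replacing one problem changes the supremum by at most $1/|\mathcal S_{\mathcal P}|$, and replacing one algorithm changes it by at most $1/|\mathcal S_{\mathcal A}|$. The squares of these bounds sum to at most $2/\nu$. Apply McDiarmid's inequality. ∎

Here $\nu$ cannot be replaced by the product $|\mathcal S_{\mathcal P}||\mathcal S_{\mathcal A}|$ used in [1]. A single model whose loss is a nonconstant function of the algorithm alone already has fluctuations of order $|\mathcal S_{\mathcal A}|^{-1/2}$. The same holds with problems in place of algorithms.

## 6 Conclusion

This paper determines the worst-case Rademacher complexity of Frobenius-constrained networks up to a universal constant. Once the product of the norms is fixed, neither depth, width nor the freedom to choose 1-Lipschitz activations raises its order.

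For algorithm selection, adaptive and predefined features admit the same square-root rate. Distribution shift divides the effective sample size by $1+\chi^2$. When both problems and algorithms are new at test time, the smaller of the two training sets governs the guarantee. Whether Theorem 1 holds with a constant small enough for numerical use remains open.
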